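# Between neutral and Darwinian evolution: pairwise games with prescribed extinction times

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a finite population without mutation, coexistence always ends. The growth of its duration with the population size $N$ is widely used to classify evolution: logarithmic and exponential growth are read as signs of selection, and power laws as signs of neutrality. Here we ask which growth laws can occur. Let $g(N)$ be any function that grows at least like $\ln N$ and whose slope on a doubly logarithmic plot stays between $-\theta$ and $\theta$, where $\theta<1$. We construct a two-player matrix game whose Moran process, started from equal abundances, both loses its first strategy and reaches fixation between the times $e^{cg(N)}$ and $e^{Cg(N)}$, with probability tending to one. The number of strategies depends only on $\theta$. Every stretched exponential therefore occurs, and a single game can alternate infinitely often between polynomial and stretched exponential lifetimes. The games are finely tuned and have many strategies. The upper bound concerns typical extinction times, not their mean.

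## 1. Introduction

How long a community keeps its diversity depends on both selection and the randomness of births and deaths. Cremer, Reichenbach and Frey [1] proposed to weigh the two by the dependence of the extinction time $T$ on the population size $N$. In their scheme, $T\sim\ln N$ marks unstable coexistence, $T\sim e^{cN}$ stable coexistence, and $T\sim N^\gamma$ neutral evolution. They mapped these regimes, and the edges between them, for social dilemmas with two strategies (see also [2]), and suggested the same approach for general ecological communities.

The scheme describes cyclic competition, predator–prey systems and conservative networks well [3–7]; further scenarios are collected in [8]. Rigorous results point in the same direction. An interior attractor gives exponentially long persistence [9], and the relaxation time of a reversible diffusion is an exponential up to polynomial factors [10]. Other lifetimes have been found, by scaling arguments and simulations, for noisy chaotic transients [11]. Pairwise games might be expected to be too rigid for a great variety of behavior, since fitness is linear in the frequencies and a game has only finitely many parameters.

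In this article we study the inverse problem: given a growth law, is there a game that obeys it? For typical extinction times we show that there is, under one regularity condition, throughout the range from power laws to $\exp(N^\theta)$ with $\theta<1$. The law need not even be monotone.

The game contains a counter that corrects its own errors and is restarted by demographic noise. Several ingredients come from analog computation:

- clocked differential equations, with rounding by a sine function [12, 13];
- storage of an infinite sequence in one real constant [14];
- the view that noise limits the available memory [15];
- compactification of a polynomial computing flow [16].

Embeddings of general dynamics into Lotka–Volterra and replicator equations are also known [17, 18]. They rest on conserved quantities, which noise destroys, so we construct an attracting embedding instead.

Section 2 builds the game. Section 3 states the theorem and analyzes the stochastic process.

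## 2. Models and theory

### 2.1 Pairwise games and the evolutionary dynamics

Consider $N$ individuals, of which $N_i=Np_i$ play strategy $i\in\{0,\dots,d-1\}$. The payoff matrix $A=(a_{ij})$ has entries in $[-\frac12,\frac12]$. As in [1], the fitness of strategy $i$ is
$$f_i=1+\sum_j a_{ij}\frac{N_j-\delta_{ij}}{N-1},$$
and an individual of type $j$ is replaced by one of type $i$ at total rate $Np_ip_jf_i/\langle f\rangle$, where $\langle f\rangle=\sum_ip_if_i$. The deterministic limit of this Moran process is
$$\dot p_i=p_i\,\frac{(Ap)_i-p\cdot Ap}{1+p\cdot Ap}.\tag{1}$$

Every Lotka–Volterra system $\dot Z_i=Z_i(r_i+\sum_jb_{ij}Z_j)$ arises in this way [19]. Given a positive state $Z^0$, put
$$a_{0j}=0,\qquad a_{i0}=r_i,\qquad a_{ij}=b_{ij}Z^0_j,\tag{2}$$
and multiply $A$ by any sufficiently small positive constant. Then $Z_i=Z_i^0p_i/p_0$ solves the Lotka–Volterra system after a time change whose rate is comparable to $p_0$. Equal abundances correspond to $Z^0$.

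We use the following facts about a $C^2$ function $\varphi$ of the Moran process. They follow from Taylor's formula, with derivatives bounded over the range of one jump.

- Its drift is its derivative along (1), up to $O((|\nabla\varphi|+|\nabla^2\varphi|)/N)$.
- Its jumps are $O(|\nabla\varphi|/N)$.
- Its martingale part has variance rate $O(|\nabla\varphi|^2/N)$. On compact subsets of the open simplex this is the exact order, provided $|\nabla^2\varphi|=o(N|\nabla\varphi|)$.

A martingale $M$ started at zero, with jumps at most $J$ and predictable variation at most $V$, obeys Freedman's inequality [20]:
$$\mathbb P(\sup|M|\ge\lambda)\le2\exp\Big(-\frac{\lambda^2}{2V+2J\lambda}\Big).\tag{3}$$
We often combine this with a simple observation. If a quantity has drift at most $-c$ inside an interval of length $c'$, it can cross that interval upwards only if its martingale part has an increment of order $\min(c,c')$ within one unit of time.

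### 2.2 Extinction times and admissible laws

The process starts from $N_i=N/d+O(1)$. Let $\tau_1$ be the first time at which a strategy is lost, and $\tau_{\rm fix}$ the first time at which only one remains.

For $0<\theta<1$, call a function $g:[1,\infty)\to(0,\infty)$ **$\theta$-admissible** if
$$\Big|\ln\frac{g(N)}{g(N')}\Big|\le\theta\,\Big|\ln\frac N{N'}\Big|\quad\text{for all }N,N',\qquad\text{and}\qquad\liminf_{N\to\infty}\frac{g(N)}{\ln N}>0 .$$
We shall construct a game for which $\ln\tau_1$ and $\ln\tau_{\rm fix}$ are of order $g(N)$. Replacing $g$ by $\max(1,g/g(1))$, we may assume $1\le g(N)\le N^\theta$.

The following picture explains the construction, although the proof does not rely on it. A counter climbs through levels $j$ and spends $t_j$ cycles on level $j$. Higher levels are encoded in smaller variations of the frequencies, so they are more exposed to noise. One fluctuating variable, the *sensor*, restarts the counter when it strays too far. Another, the *switch*, ends coexistence when it crosses a barrier. Passing level $j$ without a restart has probability $\exp(-\Theta(t_j8^{304j}/N))$, and flipping the switch there has probability $\exp(-\Theta(N8^{-400j}))$. We choose $t_j$ so that the two exponents balance at $g(N)$. The large numerical exponents are chosen for convenience.

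Define $N_j$ and $H_j$, for $j\ge0$, by
$$N_j/g(N_j)=8^{400j},\qquad H_j=N_j\,g(N_j)\ge8^{400j}.$$
Both $N/g(N)$ and $Ng(N)$ have logarithmic slopes in $[1-\theta,1+\theta]$. Hence $N_{j+1}/N_j$ and $H_{j+1}/H_j$ lie in an interval $[\lambda_1,\lambda_2]\subset(1,\infty)$ that depends only on $\theta$. It follows that
$$g(N)\asymp H_j/N\asymp N8^{-400j}\qquad\text{for }N_j\le N<N_{j+1},\tag{4}$$
where $\asymp$ means equality up to bounded factors.

Choose an integer $k$ with $2^k\ge\max(\lambda_2,8^{304})$. Let $m_j$ be the largest power of two with $m_j^k\le8^{-304j}H_j$, and put $t_j=m_j^k$. Then
$$m_{j+1}/m_j\in\{\tfrac12,1,2\},\qquad m_j\le2^j,\qquad t_j\asymp8^{-304j}H_j\ge8^{96j}.\tag{5}$$

### 2.3 A counter that tolerates errors

**The program.** The state consists of registers $n,m,e_1,\dots,e_k$. On level $j$ we have $n=8^j$ and $m=m_j$, and the $e_i$ are digits in base $m$. The program starts with all digits zero on a high level $j_0$. We write $n_0=8^{j_0}$.

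Let $b_j^\pm=1$ if $m_{j+1}=2^{\pm1}m_j$, and $b_j^\pm=0$ otherwise. Put $\alpha^\pm=\frac12\sum_{j\ge0}b_j^\pm8^{-j}$. Modulo one, $8^j\alpha^\pm$ lies within $1/14$ of $b_j^\pm/2$. On level $j$, the expression
$$b^\pm=\big(\tfrac12-\cos2\pi\alpha^\pm n\big)_+-\big(-\tfrac12-\cos2\pi\alpha^\pm n\big)_+$$
therefore equals $b_j^\pm$. Here $(\cdot)_+$ is the positive part. With $\gamma_0=1$, one cycle computes
$$\begin{aligned}\gamma_i&=(e_i+\gamma_{i-1}-m+1)_+,& e_i^{\rm new}&=e_i+\gamma_{i-1}-m\gamma_i,\\ n^{\rm new}&=n+7n\gamma_k,& m^{\rm new}&=m+m\gamma_k(b^+-b^-/2).\end{aligned}\tag{6}$$
It then applies the rounding map $u\mapsto u-\sin(2\pi u)/2\pi$ to each new value and copies the results to the state registers. The $\gamma_i$ are the carries of addition in base $m$, so level $j$ lasts exactly $t_j$ cycles.

We add scratch registers, initially zero, each of which is written in every cycle before it is read. A cycle then becomes a fixed list of $P$ instructions of two kinds. We attach a vector field $V_\mu$ to the $\mu$th instruction.

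- An *assignment* sets a register $y_i$ to $\varphi$, where $\varphi$ is an affine function of other registers, a product of two of them, or the positive part of one. Its field is $n(\varphi-y_i)\partial_{y_i}$.
- A *rotation* turns a pair $(y_i,y_{i'})$ by the angle held in a third register $y_l$. Its field is $y_l(y_i\partial_{y_{i'}}-y_{i'}\partial_{y_i})$. Applied to $(1,0)$, it produces a cosine and a sine.

**The differential equation.** A clock $\zeta\in\mathbb C$, initially equal to $1$, activates the instructions through the gates
$$G_\mu(\zeta)=G\Big(\operatorname{Re}\big(\zeta e^{-2\pi\mathrm i\mu/(P+1)}\big)-\cos\tfrac1{P+1}\Big)_+ ,\qquad \mu=1,\dots,P.$$
The constant $G$ makes each gate integrate to one over the unit circle. There the gates are supported on disjoint arcs that avoid $1$. Let $y$ consist of all registers and $\zeta$, let $y^0$ be its initial value, and put
$$F(y)=\sum_\mu G_\mu V_\mu+\big(\mathrm i\zeta+n(1-|\zeta|^2)\zeta\big)\partial_\zeta .$$
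A trigger $\xi=\xi_1+\mathrm i\xi_2$, initially equal to $1$, responds to a measurable input $I(s)\in[0,13]$. With primes denoting derivatives in the *counter time* $s$, we set
$$y'=(\xi_1)_+F(y)+(-\xi_1)_+\,n\,(y^0-y),\qquad \xi'=(1+I-2\xi_1)\,\mathrm i\xi+(1-|\xi|^2)\xi .\tag{7}$$
The program runs when $\xi_1>0$ and is reset when $\xi_1<0$.

Every positive part in (7) has the form $\ell_+$ with $\ell$ affine. We replace each of them by a new variable $\rho$, initially $\ell_++n_0^{-8}$, that obeys
$$\rho'=n^{16}+n^{32}\rho(\ell-\rho).\tag{8}$$
Collecting $y$, $\xi$ and the variables $\rho$ in a vector $Y$ gives a polynomial system $Y'=\mathcal F(Y,I)$ with initial state $Y^0$. Its degree is $34$, **whatever the number $k$ of digits**. This is what allows a very long count at moderate precision.

An *approximate solution* is an absolutely continuous path with $n>0$ such that
$$|Y(0)-Y^0|\le n_0^{-9},\qquad|Y'-\mathcal F(Y,I)|\le n^{-4}\quad\text{almost everywhere}.$$

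**Lemma 1.** *There is a constant $C_0=C_0(k)$ such that, if $j_0$ is large in terms of $k$, every approximate solution has the following properties.*

*(a) We always have $n\ge n_0/2$ and $|Y|\le C_0n$. In one unit of time, $n$ grows by at most a factor $C_0$.*

*(b) If $n$ reaches $\frac32\cdot8^l$ with $l\ge j_0$, then $|n-8^l|\le1$ on an earlier interval of length $t_l$.*

*(c) If $I\ge2$ on $[s-30,s]$, then $n(s)\le n_0+1$.*

*(d) On any interval where $I\le3/4$, the time spent with $\xi_1\le1/5$ is at most $C_0$. For each $l\ge j_0$, the time spent with $\xi_1>1/5$ and $8^l/2\le n<8^{l+1}/2$ is at most $C_0t_l$.*

*(e) If $\xi_1(s)\ge1/6$, then $n\ge n(s)/2$ on $[s,s+1/200]$.*

*Proof.* In this proof constants depend only on $k$, and $o(1)$ refers to $n_0\to\infty$. We work on the maximal interval on which
$$n>n_0/4,\qquad|Y|<2C_0n,\qquad|\zeta|,|\xi|<2,\qquad0<\rho-\ell_+<2n^{-8}.$$
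The estimates below show that none of these inequalities can be the first to fail.

*Positive parts.* On this interval $|y'|+|\xi'|=O(n^3)$. The right side of (8) equals $n^{16}$ at $\rho=\ell_+$, and is at most $-3n^{16}$ at $\rho=\ell_++2n^{-8}$. Hence $\rho$ cannot reach either end of its band. Replacing each $\rho$ by $\ell_+$ changes the equations for $(y,\xi)$ by $O(n^{3-8})$. Thus (7) holds with error at most $2n^{-4}$.

*The trigger.* In polar coordinates $|\xi|=1+o(1)$, and the angle obeys
$$\psi'=1+I-2\cos\psi+o(1).$$
The arc $\cos\psi\le1/4$ is traversed forwards, at a speed between $1/3$ and $17$. Time therefore splits into alternating *runs*, where $\xi_1>0$, and *resets*, where $\xi_1<0$. A reset has bounded duration, and a complete reset has $\int(-\xi_1)_+ds\ge c$. Within a run, the program time $\sigma=\int(\xi_1)_+ds$ has speed at most $1+o(1)$, and each unit of $\sigma$ takes bounded counter time.

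*Resets.* During a reset, each coordinate of $y$ moves towards its initial value, up to a total error $O(n_0^{-4})$. Moreover, (7) gives
$$\Big(\frac{y-y^0}n\Big)'=-n_0(-\xi_1)_+\frac{y-y^0}n+O(n^{-5}).$$
So $|y-y^0|/n$ increases by at most $o(1)$. After a complete reset it is $O(e^{-cn_0}+n_0^{-5})$, which implies $y=y^0+O(n_0^{-4})$.

*Runs.* A cycle is one revolution of $\zeta$. We claim that each cycle begins with $\zeta=1+O(n^{-4})$ and with the state registers within $8^{-2j}$ of their exact values, where $j$ is the current level. This holds at the start of every run.

Assume it for one cycle. During that cycle $n\asymp8^j$, and the errors in (7) have total integral $O(n^{-4})$. Polar coordinates give $\zeta=e^{\mathrm i\sigma}+O(n^{-4})$, with $\sigma$ counted from the start of the cycle. The initial radial error is damped by a factor $e^{-cn}$. The gates thus open one at a time, in order, and $\int G_\mu\,d\sigma=1+O(n^{-4})$.

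During an assignment the target $\varphi$ varies by $O(n^{-3})$, and the initial discrepancy is damped by $e^{-cn}$. A rotation is carried out with angle error $O(n^{-3})$. Each instruction therefore adds an error $O(n^{-3})$.

The carries and the bits $b^\pm$ involve only operations with bounded Lipschitz constants, so their errors are $O(n^{-2})$. Each product in (6) contains only one factor that can be of order $n$, so the new values have errors $O(n^{-1})$. The rounding map turns a distance $\delta$ from an integer into $O(\delta^3)$. The final errors are thus $O(n^{-3})$, which is less than $8^{-2(j+1)}$. This proves the claim.

Throughout a run all registers are $O(n)$. The register $n$ stays within $o(1)$ of $8^j$, except in the last cycle of level $j$, where it rises to $8^{j+1}$, monotonically up to $o(1)$.

*Conclusion.* Statements (a) and (b) follow from these descriptions of runs and resets. If $I\ge2$, then $\psi'\ge1/2$, so an interval of length $30$ contains a complete reset. Fewer than $t_{j_0}-1$ cycles fit after it, which gives (c). If $I\le3/4$, then $\psi$ cannot cross $2\pi\mathbb Z$ forwards. The arc $\cos\psi\le1/4$ is then visited at most once and there are at most two runs, which gives (d). Finally, $|\xi'|\le17$, so no reset begins in the interval in (e). ∎

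### 2.4 Exposing the counter to fluctuations

Fix an integer $q\ge400/(1-\theta)$. We add the sensor $v$ and the switch $w$, both initially zero:
$$Y'=\mathcal F(Y,v^2+w^2),\qquad v'=-n^{-q}v,\qquad w'=w(4w^2-1)(4-w^2).\tag{9}$$
The switch has stable states $0,\pm2$ and unstable states $\pm\frac12$. On high levels the sensor is almost neutral.

We now bring $n=\infty$ to the origin. Let $x$ have the coordinates
$$h=1/n,\qquad h^2Y_i\ \ \text{for the other components of }Y,\qquad h^2v,\qquad h^{50}w .$$
In these coordinates (9) is polynomial apart from poles in $h$ of order at most $250$. Multiplying it by $h^{300}$ gives a polynomial vector field $X$ with $X(0)=0$. Adding a scratch register if necessary, we take the dimension to be odd, say $2L-1$.

The *working region* is given by $n\ge n_0/4$, $|Y|\le2C_0n$ and $|v|,|w|\le3$. There $|x|\le C/n$. Put $r=q+360$. In the working region, a perturbation of $X$ of size $|x|^r$ changes the right sides of (9) by at most $Cn^{350-r}$. We fix $j_0$, depending only on $\theta$, so large that this change is at most $n^{-q-5}$, that $|x|\le1/2$ in the working region, and that Lemma 1 applies.

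The field $X$ depends on $g$ only through $\alpha^\pm\in[0,1]$ and $m_{j_0}\le n_0$. Its dimension, degree and coefficients are therefore bounded in terms of $\theta$.

Finally, choose a continuous function $\chi(x)\in[0,1]$ with two properties on the working region:

- $\chi=0$ unless $n\le4n_0$ and $|w|\ge1$;
- $\chi=1$ if $n\le2n_0$ and $|w|\ge3/2$.

### 2.5 Realization by a pairwise game

In a Lotka–Volterra system, the time averages of coexisting densities satisfy linear equations. We avoid this constraint by storing $x$ in the amplitudes and relative phases of fast oscillations.

We use Fenichel's theorem in the following form [21, 22]. Consider a smooth system $\dot z=f_1(z,u)$, $\dot u=Kf_2(z,u)$. Suppose that, over a neighborhood of a compact set of $z$, the function $f_2$ vanishes on a smooth graph along which $\partial_uf_2$ has its spectrum in the open left half-plane. Fix a finite order of smoothness. For large $K$ there is a locally invariant graph, which converges to the given one in that smoothness as $K\to\infty$. A neighborhood of it retracts onto it by a map of the same smoothness that commutes with the flow. Parameters can be included as constant components of $z$.

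**Lemma 2.** *Let $X$ be a polynomial vector field on $\mathbb R^{2L-1}$ with $X(0)=0$. Let $r\ge3$ and $\delta>0$, and let $\chi$ be continuous. There exist*

- *a Lotka–Volterra system,*
- *$C^2$ coordinates $(x,\phi,\eta)$ on an open subset of its positive orthant, whose range contains a set $\mathcal K=\{|x|\le1\}\times S^1\times\{|\eta|\le\eta_0\}$ with $\eta_0>0$,*
- *a positive continuous function $\omega$, and a positive constant multiple $\kappa$ of a product of real powers of the densities,*

*such that, on $\mathcal K$ and for some $c>0$,*
$$|\dot x-\omega X(x)|\le\omega|x|^r,\qquad\eta\cdot\dot\eta\le-c|\eta|^2,\qquad|\ln\kappa-3\chi(x)|\le\delta.\tag{10}$$
*The number of species depends only on $L,r,\delta,\chi$ and on bounds for the degree and coefficients of $X$.*

*Proof. Approximation.* Parametrize a solid torus in $\mathbb C^L=\mathbb R^{2L}$ by
$$z=e^{\mathrm i\phi}(3+x_1,\ x_2+\mathrm ix_3,\ \dots,\ x_{2L-2}+\mathrm ix_{2L-1}),\qquad|x|\le2 .$$
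A field in $x$ lifts to the solid torus by setting $\dot\phi=0$.

On the ball $|z|\le6$, the constants and the functions $\ln(1+b\cdot z)$ with $|b|\le1/12$ span a dense subspace of $C^r$. Indeed, their difference quotients in $b$ at $b=0$ converge in $C^r$ to nonzero multiples of all nonconstant monomials.

Let $\Delta$ range over the unit ball of the space of polynomial fields of degree less than $r$, and let $\delta'>0$ be small. Approximating the lifts of finitely many monomial fields, we obtain affine functions $\ell_j\ge\frac12$ on the ball and bounded vectors $c_j\in\mathbb R^{2L}$, linear in $X+\Delta$, with the following property. If
$$f(z)=c_0+\sum_jc_j\ln\ell_j(z),$$
then $\mathrm if$ is $\delta'$-close in $C^r$ to the lift of $X+\Delta$. Enlarging the list of $\ell_j$, we also approximate $3\chi$ within $\delta/2$ by a function $d_0+\sum_jd_j\ln\ell_j$. The list depends only on the data named in the lemma.

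*The species.* Take densities $U\in(0,\infty)^{2L}$ and one density $P_j$ for each $\ell_j$. With $u=(U-\mathbf1)/\epsilon^2$, let
$$\frac d{dt}\ln P_j=K\big(\ell_j(u)-P_j\big),\qquad\frac d{dt}\ln U=\epsilon^2\Big(\mathrm iu+\epsilon K\sum_jc_j\big(\ell_j(u)-P_j\big)\Big),$$
where $\ln U$ is taken componentwise. The right sides are affine in the densities, so this is a Lotka–Volterra system. The variable
$$z=\epsilon^{-2}\ln U-\epsilon\Big(c_0+\sum_jc_j\ln P_j\Big)$$
satisfies
$$\dot z=\mathrm iu,\qquad u=z+\epsilon\Big(c_0+\sum_jc_j\ln P_j\Big)+O(\epsilon^2).$$
The error bound holds with any fixed number of derivatives on compact sets.

For small $\epsilon$, the equations $P_j=\ell_j(u)$ define a graph $P_j=\ell_j(z)+O(\epsilon)$. Along it, the fast linearization in $\ln P$ is $-\operatorname{diag}(P_j)+O(\epsilon)$. We fix a small $\epsilon$ and then apply Fenichel's theorem with $K$ large, including $\Delta$ as a parameter. On the invariant graph,
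$$\dot z=\mathrm iz+\epsilon\,\mathrm if(z)+O(\epsilon^2)\quad\text{in }C^r.$$
Let $\eta$ be the deviation of $\ln P$ from this graph. The linearization is negative definite, so the second bound in (10) holds for small $\eta_0$.

From now on $z$, and with it $(x,\phi)$, is evaluated at the retracted point. It then obeys the equation on the graph exactly, whatever the value of $\eta$. For $\epsilon$ small enough,
$$\dot\phi=1+O(\epsilon),\qquad\frac{dx}{d\phi}=\epsilon\big(X+\Delta+O(\delta')\big)\quad\text{in }C^r .$$

*Matching at the origin.* Let $\Pi_\Delta$ be the return map to $\phi=0$, and let $\Phi^t$ be the flow of $X$. On $|x|\le3/2$,
$$E_\Delta:=\frac{\Pi_\Delta-\Phi^{2\pi\epsilon}}{2\pi\epsilon}=\Delta+O(\delta')\quad\text{in }C^r,$$
and $E_\Delta$ depends continuously on $\Delta$. Write $\mathcal TE_\Delta$ for its Taylor polynomial of degree $r-1$ at $0$. The map $\Delta\mapsto\Delta-\mathcal TE_\Delta$ sends the unit ball into a ball of radius $O(\delta')$. By Brouwer's theorem it has a fixed point. There $\mathcal TE_\Delta=0$ and $\Delta=O(\delta')$, so the corresponding return map satisfies
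$$|\Pi(x)-\Phi^{2\pi\epsilon}(x)|\le C\epsilon\delta'|x|^r.\tag{11}$$

For a point of phase $\phi\in[0,2\pi]$, let $x^-$ be its preceding passage through $\phi=0$. Choose a smooth $\vartheta(\phi)\in[0,1]$ that equals $0$ near $0$ and $1$ near $2\pi$, and set
$$\tilde x=(1-\vartheta)\,\Phi^{\epsilon\phi}(x^-)+\vartheta\,\Phi^{\epsilon(\phi-2\pi)}(\Pi(x^-)).$$
The definitions on the two sides of $\phi=0$ agree, and $\tilde x=x+O(\epsilon)$ in $C^2$. Hence $(\tilde x,\phi,\eta)$ are coordinates.

The two points being averaged solve $dx/d\phi=\epsilon X(x)$. By (11), they differ by $O(\epsilon\delta'|x^-|^r)$. Since $X(0)=0$, we also have $|x^-|\le2|\tilde x|$. Therefore
$$|d\tilde x/d\phi-\epsilon X(\tilde x)|\le C\epsilon\delta'|\tilde x|^r,$$
where $C$ does not depend on $\delta'$. Take $\delta'\le1/C$, rename $\tilde x$ as $x$, and put $\omega=\epsilon\dot\phi$. This proves the first bound in (10). The third holds for $\kappa=e^{d_0}\prod_jP_j^{d_j}$ when $\epsilon$, $1/K$ and $\eta_0$ are small. ∎

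**Defectors.** To turn a flipped switch into fixation, we add a defector $D$ and its enemy $E$. Neither affects the other species. Writing $\Lambda=Z_D/\kappa$, we set
$$\frac d{dt}\ln\Lambda=\nu(5+2Z_D-7Z_E),\qquad\frac d{dt}\ln Z_E=\nu(2+Z_D-3Z_E).\tag{12}$$
Since $\frac d{dt}\ln\kappa$ is affine in the densities, the enlarged system is again of Lotka–Volterra form. For $\kappa=1$ the pair is bistable, like the three-strategy examples of Zeeman [23]: it can rest at $(1,1)$, or $D$ can take over.

At $(1,1)$ the linearization has trace $-\nu$ and determinant $\nu^2$. Hence there are a positive definite quadratic form $Q$ in $(\Lambda-1,Z_E-1)$ and a number $\delta\in(0,1/10]$, both independent of $\nu$, such that $\{Q\le2\}\subset[0.9,1.1]^2$ and
$$\dot Q\le-c\nu\qquad\text{if }\tfrac12\le Q\le2\text{ and }|\ln\kappa|\le\delta.\tag{13}$$
We apply Lemma 2 with this $\delta$ and with $X,r,\chi$ from Section 2.4.

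It remains to choose $\nu$. Let $s_1$ be $31$ plus the time the switch in (9) needs to go from $0.6$ to $1.9$. Counter time is related to Lotka–Volterra time by $ds=\omega n^{-300}dt$. By Lemma 1(a), an interval of counter time $s_1$ that begins with $n\le5n_0$ lasts a bounded Lotka–Volterra time. We choose $\nu>0$ so small that $\ln\Lambda$ and $\ln Z_E$, started in $\{Q\le2\}$, change by less than $1/10$ in that time.

Let $Z^0$ be the state with $Y=Y^0$, $v=w=0$, $\phi=0$, $\eta=0$ and $\Lambda=Z_E=1$. Formula (2) now defines the game. Its number of strategies depends only on $\theta$.

## 3. Results

### 3.1 Every admissible law is an extinction law

**Theorem.** *For every $\theta\in(0,1)$ there is an integer $d$ with the following property. For every $\theta$-admissible function $g$, there are a $d\times d$ payoff matrix and constants $0<c<C$, all independent of $N$, such that the Moran process started from equal abundances satisfies*
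$$\lim_{N\to\infty}\mathbb P\Big(e^{c\,g(N)}\le\tau_1\le\tau_{\rm fix}\le e^{C\,g(N)}\Big)=1 .$$

**Corollary.** *Each of the following occurs in some pairwise game started from equal abundances, for both $\tau=\tau_1$ and $\tau=\tau_{\rm fix}$, with probability tending to one.*

*(i) $\ln\tau\asymp N^\beta$, for any prescribed real $\beta\in(0,1)$.*

*(ii) $\ln\tau\asymp(\ln N)^\lambda$, for any prescribed real $\lambda\ge1$.*

*(iii) For any prescribed $\beta\in(0,1)$: $N^c\le\tau\le N^C$ along one sequence of population sizes, and $\tau\ge e^{cN^\beta}$ along another.*

*Proof of the corollary.* For (i), take $g=N^\beta$. For (ii), take $g=(1+\theta\lambda^{-1}\ln N)^\lambda$ with any $\theta$. For (iii), choose $\theta\in(\beta,1)$. Let $g$ rise with logarithmic slope $\theta$ until it meets $N^\beta$, then fall with slope $-\theta$ until it meets $1+\beta\ln N$, and repeat. ∎

The rest of this section proves the theorem for the game of Section 2.

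### 3.2 The counter in a finite population

Write $g=g(N)$ and define $j$ by $N_j\le N<N_{j+1}$. Fix an integer $i\ge0$, to be chosen later, and put
$$n_*=8^j,\qquad l=j+i,\qquad\bar n=2\cdot8^l .$$
From now on, constants $c,C$ may depend on the game but not on $N$ or $i$. Terms $o(1)$ refer to $N\to\infty$ with $i$ fixed. By (4),
$$n_*^{400}\asymp N/g\ge N^{1-\theta},\qquad\bar n^{400}=o(N).\tag{14}$$

We regard $Y,v,w$ as functions of the Moran process, through the coordinates of Lemma 2. Composing the time changes of Sections 2.1 and 2.5 defines the counter time $s$ along the process. In the working region, and while $Q\le2$, it satisfies $ds\asymp n^{-300}dt$, where $t$ is now Moran time.

In that region the components of $(Y,v)$ have gradients $O(n^2)$ and Hessians $O(n^3)$. For $w$ the bounds are $O(n^{50})$ and $O(n^{51})$. For $v$ and $w$ the gradient bounds are sharp. Section 2.1 and (10) give the following estimates, with rates per unit of counter time.

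| Variable | Deviation of the drift from (9) | Variance rate | Jumps |
|---|---|---|---|
| $Y$ | $\le n^{-q-5}+Cn^{303}/N$ | $\le Cn^{304}/N$ | $\le Cn^2/N$ |
| $v$ | $\le n^{-q-5}+Cn^{303}/N$ | $\asymp n^{304}/N$ | $\le Cn^2/N$ |
| $w$ | $\le n^{-q-5}+Cn^{351}/N$ | $\asymp n^{400}/N$ | $\le Cn^{50}/N$ |

Let $M$ be the martingale part of $(Y,v)$. Let $S$ be the first Moran time at which one of the following occurs.

- A *flip*: $|w|\ge2/3$.
- An *overflow*: $n\ge\bar n$.
- A *malfunction*: $|\eta|\ge\eta_0/2$, or $Q\ge1$, or $M$ changes by more than $\bar n^{-38}$ within one unit of counter time.

**Lemma 3.** *For large $N$, up to time $S$, the process stays in the working region, $|v|\le2$, and $Y$ is within $o(1)$ of an approximate solution with input $v^2+w^2$. For every fixed $C'$, the probability of a malfunction at a time $S\le e^{C'g}$ tends to zero.*

*Proof.* We argue up to the first exit from the working region or from $|v|<2$, and show that no such exit occurs.

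Let $M^Y$ be the martingale part of $Y$, extended by zero to negative times, and put
$$\widehat Y(s)=Y(s)-M^Y(s)+\int_{s-1}^sM^Y(s')\,ds'.$$
This path is absolutely continuous, and $|\widehat Y-Y|\le2\bar n^{-38}$. The local Lipschitz constant of $\mathcal F$ is at most $C\bar n^{33}$. Hence
$$|\widehat Y'-\mathcal F(\widehat Y,v^2+w^2)|\le n^{-q-5}+C\bar n^{303}/N+C\bar n^{-5}\le\tfrac12n^{-4},$$
by (14). So $\widehat Y$ is an approximate solution, and Lemma 1(a) excludes an exit through $Y$.

Suppose that $|v|$ rises from $3/2$ to $2$ without returning below $3/2$. Its drift is then at most $-n^{-q}+o(1)$, and its martingale increments over unit intervals are $o(1)$. In the first $30$ units of counter time it gains only $o(1)$. Afterwards $n\le2n_0$ by Lemma 1(c), so its drift is at most $-c$. It therefore cannot reach $2$.

By (3), the probability of an excessive increment of $M$ in a given window of two units is at most
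$$C\exp(-cN\bar n^{-76-304})=C\exp(-cN\bar n^{-380}).$$
By (14), $N\bar n^{-380}/g\to\infty$. Before $S$ we have $\chi=0$. By (10), (13) and (3), the other two kinds of malfunction thus have probability at most $Ce^{-cN}$ per unit of Moran time. A union bound over $O(e^{C'g})$ windows completes the proof. ∎

### 3.3 Fluctuations maintain coexistence

**Lemma 4.** *For $T\ge1$, the probability of an overflow at a time $S\le T$ is at most $CT\exp(-cH_l/N)$.*

*Proof.* By Lemma 1(b), an overflow is preceded by a stay of counter time $t_l$ in the band $|n-8^l|\le2$. In this band $n^q\ge cN$, by (14) and the choice of $q$. The drift of $v$ is therefore $o(8^{304l}/N)$, and that of $v^2$ is at least $c8^{304l}/N$.

But $v^2\le4$ up to time $S$. Given any past, the expected counter time until the process leaves the band or reaches $S$ is thus at most $CN8^{-304l}$. Iterating Markov's inequality, a stay of length $t_l-1$ from a given integer counter time has probability at most
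$$C\exp(-ct_l8^{304l}/N)\le C\exp(-cH_l/N),$$
where we used (5). There are at most $CT$ possible starting integers. ∎

*Proof of the lower bound.* Take $i=0$. By (4) and Lemmas 3 and 4, an overflow or a malfunction at a time $S\le e^{c'g}$ has probability $o(1)$, provided $c'$ is small.

For $1/10\le|w|\le2/5$, the drift of $|w|$ is at most $-c$. A flip therefore requires a martingale increment of constant size within one unit of counter time. The variance rate is at most $C\bar n^{400}/N\le C/g$, and the jumps are $o(1/g)$. By (3), such an increment has probability at most $Ce^{-cg}$ per window.

After decreasing $c'$, we obtain $S>e^{c'g}$ with probability tending to one. Before $S$, all strategies are present. ∎

### 3.4 Fluctuations end coexistence

**Lemma 5.** *There is a constant $C_1$, independent of $i$, such that the following holds for large $N$. Given any past up to a time $t<S$, the probability that $S\le t+N^2$ is at least $e^{-C_1g}$.*

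*Proof.* We proceed in three steps. In each of them, reaching $S$ counts as success.

Define a clock $\Gamma$ by $d\Gamma=n^{304}ds/N$, so that $d\Gamma\ge c\,dt/N$. With respect to $\Gamma$, the variance rate of $v$ is of order one. For $|v|\ge1/5$, the drift of $|v|$ per unit of counter time is at most
$$-n^{-q}/10+Cn^{303}/N .$$
This can be positive only if $n$ exceeds a positive power of $N$. Per unit of $\Gamma$, the drift is therefore at most $o(1)$, uniformly in $n$.

*Step 1: centering the sensor.* For $|v|\ge1/5$, the function $(3-|v|)^2$ has drift at least $c$ per unit of $\Gamma$. The expected increase of $\Gamma$ until $|v|\le1/4$ is thus bounded. With probability at least $1/2$, this takes Moran time at most $CN$.

*Step 2: climbing to level $j$.* Start with $|v|\le1/4$. By Doob's inequality there is a constant $\Gamma_0>0$ such that, with probability at least $3/4$, the martingale part of $v$ oscillates by at most $1/20$ while $\Gamma$ increases by $\Gamma_0$. On this event $|v|\le1/3$ throughout.

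From $|v|\le1/3$, the probability of reaching $|v|\ge1/2$ before $|v|\le1/4$ is at most $1/3+o(1)$. This follows from optional stopping and the expectation bound of Step 1.

One round therefore advances $\Gamma$ by at least $\Gamma_0$, keeps $|v|<1/2$ and ends with $|v|\le1/4$, with probability at least $1/4$. Repeating it, for any constant $C_2$ we keep $|v|<1/2$ while $\Gamma$ increases by $C_2g$, with probability at least $4^{-\lceil C_2g/\Gamma_0\rceil}$.

On this event $v^2+w^2\le3/4$. Let $S'$ be the first time, from the start of this step on, at which $n\ge n_*/2$ and $\xi_1\ge0.19$. By Lemma 1(d), the increase of $\Gamma$ before $S'$ is at most
$$\frac CN\Big(\bar n^{304}+\sum_{j'\le j}t_{j'}8^{304j'}\Big)\le o(1)+\frac{CH_j}N\le Cg .$$
Here we used (4), (5) and the geometric growth of $H_j$. Taking $C_2$ larger than the last constant, we reach $S'$ or $S$ within Moran time $CNg$, with probability at least $e^{-Cg}$.

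*Step 3: flipping the switch.* By Lemma 1(e), we have $n\ge n_*/5$ during the counter time $s_0=1/200$ that follows $S'$. In this period $w$ has bounded drift and variance rate at least $c/g$.

Put $\lambda=C_3g$. The jumps of $\lambda w$ are $o(1)$. For $C_3$ large, the drift of $e^{\lambda w}$ is thus at least
$$(c\lambda^2/g-C\lambda)\,e^{\lambda w}\ge(4\lambda/s_0)\,e^{\lambda w}.$$
Counting $s$ from $S'$, the process $\exp(\lambda w-4\lambda s/s_0)$ is a submartingale up to $S$ or $s=s_0$. Since $|w|\le1$ up to then, the probability $\pi_0$ that $S$ comes first satisfies
$$e^{-\lambda}\le\pi_0e^\lambda+e^{-3\lambda}.$$
Hence $\pi_0\ge\frac12e^{-2\lambda}$. This step takes Moran time at most $C\bar n^{300}=o(N)$.

Since $g=o(N)$, the three steps together take less than $N^2$. Multiplying their conditional probabilities proves the lemma. ∎

*Proof of the upper bound.* Because $g\ge c\ln N$, Lemma 5 gives a constant $C_4$, independent of $i$, such that $S\le e^{C_4g}$ with probability tending to one. We have $H_l/N\ge c\lambda_1^ig$ with $\lambda_1>1$. We can therefore fix $i$ so large that Lemma 4 makes an overflow at a time $S\le e^{C_4g}$ improbable. Lemma 3 does the same for a malfunction. So, with probability tending to one, $S\le e^{C_4g}$ and $S$ is a flip.

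Now follow the process for a further counter time $s_1$. The argument of Lemma 3 continues to apply with probability $1-o(1)$, with $n\le C\bar n$ by Lemma 1(a). The martingale part of $w$ has total variance at most $C\bar n^{400}/N=o(1)$. Thus $|w|$ passes $3/2$ within counter time $s_1-30$ and then remains in $[3/2,5/2]$. By Lemma 1(c), at the end of the period $n\le2n_0$, so $\chi=1$. These conditions, and $|\eta|<\eta_0$, persist for any further bounded Moran time with probability $1-o(1)$.

Until $\chi$ first becomes positive, (13) keeps $Q\le2$ with probability $1-o(1)$. At that moment $n\le4n_0$. The choice of $\nu$ then gives $\Lambda/Z_E\ge0.6$ at the end of the period, again with probability $1-o(1)$.

From then on $\kappa\ge e^{2.9}>16$. As long as $\Lambda/Z_E\ge1/2$, we have $Z_D\ge8Z_E$, and (12) gives
$$\frac d{dt}\ln\Lambda\ge\nu(5+Z_D),\qquad\frac d{dt}\ln\frac\Lambda{Z_E}\ge\nu\Big(3+\frac{Z_D}2\Big)$$
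in Lotka–Volterra time. The other densities are bounded, so $p_0(1+Z_D)\ge c$. Both logarithms therefore have drift at least $c$ in Moran time. Over a bounded time their martingale parts are $o(1)$. For any fixed $\varepsilon>0$, the process thus reaches $1-p_D\le\varepsilon$ within a bounded time, with probability $1-o(1)$.

By (2) and (12), strategy $D$ earns strictly more against itself than any other strategy earns against it. Hence there is $\varepsilon_0>0$ such that $1-p_D$ has drift at most $-c(1-p_D)$ whenever $1-p_D\le\varepsilon_0$. In this neighborhood $e^{ct}(1-p_D)$ is a supermartingale. The process leaves the neighborhood with probability at most $\varepsilon/\varepsilon_0$. It remains inside without fixation for a time $t$ with probability at most $Ne^{-ct}$.

Since $\varepsilon$ is arbitrary, $\tau_{\rm fix}\le S+N\le e^{Cg}$ with probability tending to one. This completes the proof of the theorem. ∎

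## 4. Discussion

For two strategies, a short list of extinction laws separates neutral from Darwinian evolution [1]. We have shown that typical extinction times in general pairwise games admit no such list. With a fixed number $d(\theta)$ of strategies, every $\theta$-admissible law occurs, up to constant factors in the exponent. By part (iii) of the corollary, one game can enter and leave the polynomial range infinitely often as $N$ grows. A polynomial lifetime at one population size is then no guide to the lifetime at a much larger one.

Fluctuations play both roles in these games. They protect the community by restarting the counter, and they destroy it by flipping the switch. The outcome can also be made a social dilemma. Subtracting a constant from all payoffs against $D$, and rescaling the matrix, changes (1) only by a time change and leaves the proof intact. If the constant is large, the final population of defectors earns less than the community it replaces.

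The result has three limitations. First, it concerns high-probability behavior from equal abundances, and hence medians and all fixed quantiles. The lower bound carries over to the mean time used in [1]. We have not proved the upper bound for the mean, which could be dominated by very rare excursions from the working region. Second, the payoffs are finely tuned and the number of strategies is very large, so we make no claim about generic games or realistic population sizes. Third, laws extremely close to exponential, such as $\exp(N/\ln N)$, are not admissible. It would be interesting to know whether they occur as well, and how few strategies suffice for the laws found here.
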